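\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rp}{R_{\mathrm{Poi}}}
\newcommand{\Rf}{R_{\mathrm{free}}}
\newcommand{\Sf}{S_{\mathrm{free}}}
\newcommand{\Si}{S_{\mathrm{ind}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Beyond freeness: The radiation entropy of a mixed bulk state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the averaged radiation entropy for an arbitrary mixed bulk state in
the Gaussian random matrix description of the Penington--Shenker--Stanford--Yang
model. For pure bulk states the answer is a free multiplicative convolution. For
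mixed states we show that the planar replica sum can be wrong at order one, even
when all entropies are large. The correct answer is the entropy of a compound
Poisson sum of copies of the bulk state, which have separate interiors and share
the radiation. The error is exponentially small in the second R\'enyi entropy of
the black hole, uniformly in the bulk state and its dimension. Up to this error,
the entropy lies between two explicit formulas: freeness gives the upper bound
and classical independence gives the lower bound. For flat spectra we find all
limiting corrections to the island formula. At the Page time they fill the
interval $[1/2,\,0.5734\ldots]$, and Page's value $1/2$ occurs exactly when one
four-replica diagram vanishes in the limit. When both competing surfaces have
large area, modelled by entangled links in a product with the bulk state, we
prove that the free formula is asymptotically exact for every mixed bulk state.
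\end{abstract}

\section{Introduction}

The island formula assigns to Hawking radiation the smaller of two generalized
entropies,
\begin{equation}\label{eq:island}
 S(\tilde R)\approx\min\{S(\mathsf R),\ S_{\rm BH}+S(\mathsf{IR})\},
\end{equation}
where $\mathsf I$ is the black hole interior and $\mathsf R$ is the radiation.
Akers and Penington~\cite{AP} gave one-shot conditions under which one of the
two quantum extremal surfaces dominates. Between those conditions lies a regime
in which saddles that break replica symmetry matter, and for which they gave no
general formula.

Wang~\cite{Wang} solved this regime in the model of Penington, Shenker, Stanford
and Yang (PSSY)~\cite{PSSY} when the bulk state on $\mathsf{IR}$ is pure. The
planar saddles then sum to a free multiplicative convolution. He proposed that
freeness is the general relation between two competing surfaces, and asked how
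it might be combined with ordinary independence.

Purity is a substantial restriction. The state on $\mathsf{IR}$ is mixed as soon
as we look at only part of the radiation, or throw in a diary that is entangled
with a reference. These are the entropies that tell us where information is
located. We treat all mixed states, and find that the sum over wormholes is
governed by independence, with freeness arising as an extreme case.

\subsection{Problem: The PSSY model with a mixed bulk state}

Let $\rho$ be any density matrix on
$\mathsf I\otimes\mathsf R=\mathbb C^d\otimes\mathbb C^k$, and let
$R=\Tr_{\mathsf I}\rho$. Let $B$ be the density matrix of the black hole, with
eigenvalues $b_1,\dots,b_N$. The normalized wormhole amplitudes are
$Z_n=\Tr B^n$. In the random matrix description of the model
(\cite[Appendix D]{PSSY}, \cite[Section 3.3]{Wang}), the fundamental state of
the radiation is
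\begin{equation}\label{eq:model}
 \tilde R=\sum_{a=1}^N b_a\,\bra{g_a}\rho\ket{g_a},
\end{equation}
where the $g_a\in\mathbb C^d$ are independent standard complex Gaussian vectors.
All our theorems concern this model. They hold for each fixed $B$, and no error
bound depends on $N$, $d$ or $k$.

We want the entropy computed by the replica trick,\footnote{The trace of
$\tilde R$ has mean $1$ and variance at most $Z_2$. Hence $S(\tilde R)$ differs
from the mean entropy of $\tilde R/\Tr\tilde R$ by at most
$Z_2+\sqrt{Z_2}\log k$.}
$S(\tilde R)=-\E\,\Tr\tilde R\log\tilde R$. With $\rho_{ij}=\bra i\rho\ket j$,
Wick's theorem gives the sum over wormholes,
\begin{equation}\label{eq:replica}
 \E\,\Tr\tilde R^n=\sum_{\sigma\in S_n}\ \prod_{\text{cycles }c}Z_{|c|}
 \sum_{i_1,\dots,i_n}
 \Tr\big[\rho_{i_1i_{\sigma(1)}}\cdots\rho_{i_ni_{\sigma(n)}}\big].
\end{equation}
The planar approximation keeps the non-crossing permutations. The gravitational
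weight, however, is the same for $(13)(24)$ as for $(12)(34)$. Only the matter
factor can suppress a crossing. It does so for a highly entangled pure state,
but we shall see that it need not do so for a mixed one.

\subsection{Solution: Independent copies of the interior}

For each level $a$, draw an independent Poisson number $J_a$ with mean $d$, and
introduce $J_a$ copies of the interior. Let $\rho^{(a,j)}$ be $\rho$ acting on
the copy $(a,j)$ and on the one common radiation system. Define
\begin{equation}\label{eq:poisson}
 \Rp=\sum_{a=1}^N b_a\sum_{j=1}^{J_a}\rho^{(a,j)} .
\end{equation}
Let $\tau$ be the expectation of the ordinary trace on $\mathsf R$ and the
normalized trace on every copy of $\mathsf I$. The factorial moments of $J_a$
are the powers of $d$, so
\begin{equation}\label{eq:partitions}
 \tau(\Rp^n)=\sum_{\pi\in\mathcal P_n}\ \prod_{V\in\pi}Z_{|V|}\
 \Tr\big[\rho^{(\pi(1))}\cdots\rho^{(\pi(n))}\big].
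\end{equation}
Here $\mathcal P_n$ is the set of \emph{all} partitions, $\pi(l)$ is the block
containing $l$, and each block has its own interior. These are the terms of
\eqref{eq:replica} whose cycles are increasing, whether or not they cross. We
prove four results.

\begin{enumerate}
\item For every $\rho$ and $B$, the entropy of $\Rp$ equals $S(\tilde R)$ up to
 an error exponentially small in $S_2(B)=-\log Z_2$ (Theorem~\ref{thm:poisson}).
\item Up to the same error, $\Si\le S(\tilde R)\le\Sf$. The upper bound is the
 planar answer, for which we give a variational formula. The lower bound comes
 from the classical L\'evy--Khintchine formula (Theorem~\ref{thm:bounds}).
\item If the second surface also has a large area, so that $\rho$ contains a
 highly entangled pure tensor factor, then $S(\tilde R)=\Sf$ up to an
 exponentially small error. The rest of $\rho$ is arbitrary
 (Theorem~\ref{thm:free}). This evaluates the intermediate regime of~\cite{AP}
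 in the random tensor model of two surfaces.
\item For flat spectra and a large black hole, every value between the two
 bounds occurs as a limit. A single four-replica diagram decides whether either
 bound is attained (Theorem~\ref{thm:flat}).
\end{enumerate}

\noindent\textbf{Notations}\medskip

We follow~\cite{Wang} in writing systems as $\mathsf R,\mathsf I$ and density
matrices as $R,B$. Logarithms are natural, $\|\cdot\|_2$ is the Hilbert--Schmidt
norm, and identity factors are suppressed. For a random operator on $\mathsf R$
tensored with any auxiliary system, $\tau=\E\,\Tr_{\mathsf R}\otimes\tr$, where
$\tr$ is the normalized trace of the auxiliary system. For $H\ge0$ we put
\[
 S(H)=-\tau(H\log H),\qquad L_H(t)=\tau\log(1+tH).
\]

\noindent\textbf{Related works}\medskip

The closest results are those of Wang~\cite{Wang} for pure bulk states, the
examples of mixtures in~\cite{AP}, and the limit theorems of Cheng et
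al.~\cite{Cheng} for two competing cuts, which assume convergent spectra. The
lack of a simple formula between the one-shot conditions is noted again
in~\cite{PR}. General comparisons of Gaussian matrices with free ones are given
in~\cite{HT,BBvH}. They require control of the coefficient dimension or of the
covariance of the entries, which an arbitrary bulk state does not provide.

It is known that tensor structure can destroy freeness of Gaussian
matrices~\cite{Sniady}. Sums like \eqref{eq:poisson} occur in the convex split
lemma~\cite{ADJ} and in port-based teleportation~\cite{IH}, and our example is
modelled on the latter. Poisson statistics for wormholes appear in a topological
model in~\cite{MM}. Our variational formula is a relative of the log-determinant
formulas in~\cite{HLN,MaiS}, and Theorem~\ref{thm:flat} is in the spirit of the
fourth moment theorem of~\cite{KNPS}. The proofs use Lindeberg replacement,
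Guerra's interpolation~\cite{Guerra}, the Golden--Thompson argument of Ahlswede
and Winter~\cite{AW}, and Buchholz's bound on pairings~\cite{Buchholz}.

\section{A primer on the three ensembles}

\subsection{Entropies from transforms}

Let $f$ be increasing and concave, with $f(u)=u+O(u^2)$ at zero and at most
logarithmic growth. Then for $y\ge0$,
\begin{equation}\label{eq:frullani}
 -y\log y=\int_0^\infty\big[f(ty)-yf(t)\big]\frac{\dd t}{t^2}.
\end{equation}
Indeed, the integral over $t>\theta$ equals
$y\int_{\theta y}^{\theta}f(u)u^{-2}\dd u$. For fixed $y$ the integrand has
constant sign, so Fubini's theorem applies to all the operators below. If
$\tau(H)=1$, we obtain
\begin{equation}\label{eq:entropy}
 S(H)=\int_0^\infty\big[\tau f(tH)-f(t)\big]\frac{\dd t}{t^2}.
\end{equation}

For $G>0$ let $\ell(G)=\Tr(G-1-\log G)$. Applying $\log\det K\le\Tr(K-1)$ to
$K=G^{1/2}(1+W)G^{1/2}$ gives, for $W\ge0$,
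\begin{equation}\label{eq:legendre}
 \Tr\log(1+W)\le \ell(G)+\Tr\, GW .
\end{equation}

\subsection{Gaussian and circular matrices}\label{sec:gauss}

Given finitely many rectangular matrices $A_\alpha$, set
\[
 X=\sum_\alpha g_\alpha A_\alpha,\quad x=\sum_\alpha A_\alpha\otimes c_\alpha,
 \quad \eta(W)=\sum_\alpha A_\alpha WA_\alpha^*,\quad
 \eta^*(G)=\sum_\alpha A_\alpha^*GA_\alpha ,
\]
where the $g_\alpha$ are independent standard complex Gaussians and the
$c_\alpha$ are free standard circular elements. The variables
$\bar g_\alpha g_\beta-\delta_{\alpha\beta}$ are orthonormal. Hence, for fixed
$0\le G\le1$,
\begin{equation}\label{eq:variance}
 \E\|X^*GX-\eta^*(G)\|_2^2=\Tr\big[G\eta(1)G\eta(1)\big]\le\Tr\big[\eta(1)^2\big].
\end{equation}

We use one fact from operator-valued free probability. The matrices
$G_1=(\mathrm{id}\otimes\tr)(1+txx^*)^{-1}$ and
$G_2=(\mathrm{id}\otimes\tr)(1+tx^*x)^{-1}$ solve
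\begin{equation}\label{eq:dyson}
 G_1^{-1}=1+t\eta(G_2),\qquad G_2^{-1}=1+t\eta^*(G_1),
\end{equation}
and this system has no other positive definite solution. This is the equation
for the Cauchy transform of the matrix-valued semicircular element
$\left(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\right)$
\cite[Chapter 9]{MS}, and uniqueness is proved in~\cite{HRS}.

To apply this to our model, purify $\rho$. That is, write $\rho=UU^*$ with
$U=\sum_i\ket i\otimes A_i$ and $A_i:\mathsf E\to\mathsf R$. Then
\begin{equation}\label{eq:X}
 \tilde R=XX^*,\qquad X=(\sqrt{b_1}\,Y_1,\dots,\sqrt{b_N}\,Y_N),\qquad
 Y_a=\sum_i\bar g_{ai}A_i .
\end{equation}
Here $\eta(1)=R$ and $\eta^*(G)=B\otimes U^*GU$. We write $M=\eta^*(1)$ and
\[
 \Rf=xx^*,\qquad \Sf=S(\Rf).
\]
By the free Wick formula, $\tau(\Rf^n)$ is the non-crossing part of
\eqref{eq:partitions}. Thus $\Sf$ is the entropy predicted by the planar sum.

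\subsection{Poisson sums}

Let $H_s$ be defined like $\Rp$, with Poisson means $sd$. Differentiating the
Poisson weights gives, for fixed $K$ and $F$ of at most exponential growth,
\begin{equation}\label{eq:add}
 \frac{\dd}{\dd s}\,\tau F(K+H_s)=\sum_a(\Tr_{\mathsf I}\otimes\tau)
 \big[F(K+H_s+b_a\rho)-F(K+H_s)\big].
\end{equation}
On the right $\rho$ acts on a fresh interior, and the rate $d$ has turned its
normalized trace into $\Tr_{\mathsf I}$. The same formula holds for one level
$a$ at a time.

For the logarithm, adding $y\rho$ to an operator $G^{-1}$ produces the increment
\begin{equation}\label{eq:psi}
 \psi_y(G):=(\Tr_{\mathsf I}\otimes\tau)\log(1+yG^{1/2}\rho\,G^{1/2})
 =\E\,(\Tr_{\mathsf E}\otimes\tr)\log(1+yU^*GU).
\end{equation}
The second expression shows that $\psi_y$ is concave, and that
\begin{equation}\label{eq:lip}
 0\le\psi_y(G)-\psi_y(G')\le y\,\tau\big(R(G-G')\big)\qquad(G\ge G'\ge0).
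\end{equation}

\section{Results}

\subsection{Replica trick as a compound Poisson sum}

\begin{thm}\label{thm:poisson}
For every bulk state $\rho$ and every $B$,
\begin{equation}\label{eq:main}
 |S(\tilde R)-S(\Rp)|\le\Delta:=\big(3+S_2(B)\big)\,e^{-S_2(B)/2}.
\end{equation}
The same bound holds if every $J_a$ in \eqref{eq:poisson} is set equal to $d$.
\end{thm}

The last version contains no randomness. It says that
$|S(\tilde R)-S_{\rm vN}(\omega)+Nd\log d|\le\Delta$, where $S_{\rm vN}$ is the
ordinary von Neumann entropy and
\[
 \omega=\sum_{a=1}^N\sum_{j=1}^d\frac{b_a}{d}\,
 \rho^{(a,j)}\otimes(1/d)^{\otimes(Nd-1)} .
\]
In this state the true interior is hidden at a random position among maximally
mixed decoys.

We first compare the transforms at a fixed scale.

\begin{lem}\label{lem:lindeberg}
For every $\rho\ge0$, normalized or not, and for both versions of $\Rp$,
\[
 |L_{\tilde R}(t)-L_{\Rp}(t)|\le\tfrac12t^2Z_2\,\Tr R^2 .
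\]
\end{lem}

\begin{proof}
Replace $Y_aY_a^*$ by $\sum_j\rho^{(a,j)}$, one level at a time. At step $a$,
let $K\ge0$ be the sum of the other $N-1$ terms. Put $G=(1+tK)^{-1}$ and
$y=tb_a$. We claim that adding the $a$th term, in any of its forms, increases
$L_K(t)$ by an amount in
\begin{equation}\label{eq:interval}
 \big[\psi_y(G)-\tfrac12y^2\Tr R^2,\ \psi_y(G)\big].
\end{equation}
Summing the lengths of these intervals proves the lemma.

The Gaussian increment is $\E(\Tr\otimes\tr)\log(1+W)$ with $W=yY_a^*GY_a$.
Given $G$, the mean of $W$ is $yU^*GU$. On positive matrices, the second
derivative of $\Tr\log(1+W)$ in a Hermitian direction $W'$ lies between
$-\|W'\|_2^2$ and $0$. Taylor's theorem at the mean, together with
\eqref{eq:variance}, gives \eqref{eq:interval}.

For the Poisson increment, let $Q_s$ be a sum of copies of $\rho$ whose number
is Poisson with mean $sd$, and let $G_s=(G^{-1}+yQ_s)^{-1}$. By \eqref{eq:add}
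the increment is $\int_0^1\psi_y(G_s)\dd s$. We have $0\le G-G_s\le yGQ_sG$.
Averaging $Q_s$ over its copies of the interior gives $sR$. So \eqref{eq:lip}
implies
\[
 0\le\psi_y(G)-\psi_y(G_s)\le sy^2\tau(RGRG)\le sy^2\Tr R^2 ,
\]
and integration gives \eqref{eq:interval}. With exactly $d$ copies, the $j$th
copy contributes $d^{-1}\psi_y$ evaluated on the preceding resolvent. The same
estimate then applies with $s=(j-1)/d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
The bound in the lemma is not integrable against $\dd t/t^2$, so we truncate
$R$ separately at each scale. Fix $\Lambda\ge1$ and let
$\Pi=\mathbf 1(tR\le\Lambda)$. For $H=\tilde R$ or $H=\Rp$,
\[
 0\le L_H(t)-L_{\Pi H\Pi}(t)\le L_{\Pi^\perp H\Pi^\perp}(t)
 \le\Tr\log(1+t\Pi^\perp R).
\]
The three steps are eigenvalue interlacing, Fischer's determinant inequality,
and concavity combined with $\E(\mathrm{id}\otimes\tr)H=R$. The operator
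$\Pi H\Pi$ is the same model built from $\Pi\rho\Pi$. Lemma~\ref{lem:lindeberg}
therefore gives
\[
 |L_{\tilde R}(t)-L_{\Rp}(t)|\le\tfrac12t^2Z_2\Tr(\Pi R^2)
 +\Tr\log(1+t\Pi^\perp R).
\]
Insert this in \eqref{eq:entropy} and integrate for each eigenvalue of $R$.
Since $\Tr R=1$,
\[
 |S(\tilde R)-S(\Rp)|\le\frac{Z_2\Lambda}2
 +\int_\Lambda^\infty\frac{\log(1+u)}{u^2}\dd u
 \le\frac{Z_2\Lambda}2+\frac{1+\log(1+\Lambda)}{\Lambda}.
\]
Now take $\Lambda=Z_2^{-1/2}$.
\end{proof}

\subsection{Between independence and freeness}

The operator $\Rp$ acts on many copies of the interior. We now bound its entropy
by two expressions that involve only one. Define
\begin{equation}\label{eq:ind}
 \Psi(t)=\sum_a\Tr_{\mathsf I}\big(1-e^{-tb_a\rho}\big),\qquad
 \Si=\int_0^\infty\Big[\Tr\big(1-e^{-\Psi(t)}\big)-(1-e^{-t})\Big]
 \frac{\dd t}{t^2}.
\end{equation}
The matrix $\Psi$ is a L\'evy--Khintchine exponent whose jumps are the operators
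$b_a\rho$.

\begin{thm}\label{thm:bounds}
For every $\rho$ and $B$, the planar entropy is
$\Sf=\int_0^\infty[L_{\Rf}(t)-\log(1+t)]\,\dd t/t^2$, where
\begin{equation}\label{eq:variational}
 L_{\Rf}(t)=\min_{G>0}\Big\{\Tr(G-1-\log G)
 +\sum_a\Tr\log\big(1+tb_a\,G^{1/2}\rho\,G^{1/2}\big)\Big\}
\end{equation}
and $G$ ranges over matrices on $\mathsf R$. For all $t>0$,
\begin{equation}\label{eq:order}
 L_{\Rp}(t)\le L_{\Rf}(t),\qquad \tau\, e^{-t\Rp}\le\Tr\, e^{-\Psi(t)} .
\end{equation}
Consequently
\begin{equation}\label{eq:sandwich}
 \Si-\Delta\le S(\tilde R)\le\Sf+\Delta .
\end{equation}
\end{thm}

\begin{proof}
Write $\psi=\sum_a\psi_{tb_a}$. For $G$ on $\mathsf R$ we have
$\psi(G)=\Tr\log(1+t\eta^*(G))$, and the function in \eqref{eq:variational} is
$\ell+\psi$.

\emph{The variational formula.} A minimizer exists, because $\ell$ has compact
sublevel sets and $\psi\ge0$. The critical point equation is \eqref{eq:dyson}
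with $G_1=G$. By uniqueness, the minimizer is the free resolvent $G_1(t)$, which
is smooth in $t$. The derivative of the minimum with respect to $t$ is therefore
\[
 \Tr\, G_2\eta^*(G_1)=t^{-1}\Tr(1-G_1)=L_{\Rf}'(t).
\]
Both sides of \eqref{eq:variational} vanish at $t=0$, so they agree.

\emph{The free bound.} Fix $G>0$ on $\mathsf R$, and let
$\Sigma=\nabla\psi(G)\ge0$. Concavity gives
\[
 \psi(G')-\tau(\Sigma G')\le\psi(G)-\Tr\,\Sigma G
\]
for every $G'\ge0$, including random $G'$ that act on an auxiliary system. Put
$K_s=1+(1-s)\Sigma+tH_s$. By \eqref{eq:add},
\[
 \frac{\dd}{\dd s}\tau\log K_s=\psi(K_s^{-1})-\tau(\Sigma K_s^{-1})
 \le\psi(G)-\Tr\,\Sigma G .
\]
Integrating over $0\le s\le1$ and using \eqref{eq:legendre},
\[
 L_{\Rp}(t)\le\Tr\log(1+\Sigma)-\Tr\,\Sigma G+\psi(G)\le\ell(G)+\psi(G).
\]

\emph{The classical bound.} Now put $K_s=tH_s+(1-s)\Psi(t)$. The
Golden--Thompson inequality gives
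\[
 \sum_a(\Tr_{\mathsf I}\otimes\tau)\big[e^{-K_s-tb_a\rho}-e^{-K_s}\big]
 \le-\tau\big(e^{-K_s}\Psi(t)\big).
\]
The explicit dependence on $s$ contributes $+\tau(e^{-K_s}\Psi(t))$ to the
derivative of $\tau e^{-K_s}$. So this function is nonincreasing, which proves
the second inequality in \eqref{eq:order}.

Finally, \eqref{eq:entropy} with $f(u)=\log(1+u)$ and with $f(u)=1-e^{-u}$ gives
$\Si\le S(\Rp)\le\Sf$. Theorem~\ref{thm:poisson} then gives \eqref{eq:sandwich}.
\end{proof}

Thus the net effect of crossing wormholes is to lower the entropy. The effect is
always bounded: Appendix~\ref{app:gap} shows that $S(\tilde R)\ge\Sf-1-\log2$.

\subsection{Two surfaces with large area are free}

In \eqref{eq:island} one of the two surfaces is empty. Suppose instead that both
have an area, as for a boundary subregion in~\cite{AP}. In the random tensor
model, the second area is a pure link
$\ket{\sqrt{B'}}=\sum_c\sqrt{b'_c}\ket c\ket c$ between $\mathsf I$ and
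$\mathsf R$, where $B'$ is a density matrix with eigenvalues $b'_c$. Thus
\begin{equation}\label{eq:link}
 \rho=\ket{\sqrt{B'}}\bra{\sqrt{B'}}\otimes\rho' .
\end{equation}
Here $\rho'$ is the joint matter state of the region between the surfaces and
the region adjacent to the boundary subregion. Fixed areas correspond to flat
$B$ and $B'$.

\begin{thm}\label{thm:free}
Let $\rho$ have the form \eqref{eq:link}, with $\rho'$ an arbitrary mixed state,
and let $\eps=\max\{\Tr B^2,\Tr B'^2\}$. Then
\[
 |S(\tilde R)-\Sf|\le22\,\eps^{1/8}.
\]
\end{thm}

We need a stability estimate for \eqref{eq:dyson} that does not involve the
dimension.

\begin{lem}\label{lem:stable}
Let $\hat\eta(W)=\sum_\beta h_\beta Wh_\beta$ with $h_\beta$ Hermitian and
$\hat\eta(1)\le\Lambda$, where $\Lambda\ge1$. Let $G>0$ satisfy
$G^{-1}=1+\hat\eta(G)$. For $D\ge0$ put $D'=(1+\hat\eta(D))^{-1}$. Then
$\|D-G\|_2\le5\Lambda^{3/2}\|D-D'\|_2$.
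\end{lem}

\begin{proof}
Put $W=D'-G$, $\xi=\hat\eta(D-D')$ and $u=D'^{-1/2}WG^{-1/2}$. The map
$\hat\eta$ is self-adjoint with spectral radius at most $\Lambda$, so
$\|\xi\|_2\le\Lambda\|D-D'\|_2$. Subtracting the equations for $G^{-1}$ and
$D'^{-1}$ gives $D'^{-1}WG^{-1}=-\hat\eta(W)-\xi$. Hence
\[
 \|u\|_2^2=-\Tr\, W\hat\eta(W)-\Tr\, W\xi .
\]
Each term of $\Tr\,W\hat\eta(W)$ equals
$\Tr[(uG^{1/2}h_\beta G^{1/2})(u^*D'^{1/2}h_\beta D'^{1/2})]$. Bound it by half
the sum of the squared norms of its two factors. Using
$\hat\eta(G)=G^{-1}-1$ and $\hat\eta(D')=D'^{-1}-1-\xi$, we get
\[
 |\Tr\, W\hat\eta(W)|\le\tfrac12\Tr\, u^*u(1-G)+\tfrac12\Tr\, uu^*(1-D')
 -\tfrac12\Tr(WG^{-1}W\xi).
\]
The terms $\|u\|_2^2$ cancel between the last two displays. With
$w^2=\Tr\, uu^*D'=\Tr\, WG^{-1}W$, what remains implies
\[
 w^2\le\big(2\|W\|_2+\|WG^{-1}W\|_2\big)\|\xi\|_2 .
\]
Since $\|W\|\le1$ and $1\le G^{-1}\le1+\Lambda$, we have $\|W\|_2\le w$ and
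$\|WG^{-1}W\|_2\le\sqrt{1+\Lambda}\,w$. So
$\|W\|_2\le w\le4\sqrt\Lambda\,\|\xi\|_2$, and the triangle inequality finishes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We use \eqref{eq:entropy} with $f(u)=u/(1+u)$. Under \eqref{eq:link}, the matrix
$X$ of \eqref{eq:X} has independent blocks $X_{ca}=\sqrt{b'_cb_a}\,Y_{ca}$,
where the $Y_{ca}$ are identically distributed. The matrices $R$ and $M$ are
block diagonal.

\emph{Truncation.} Fix $t>0$ and $\Lambda\ge1$. Let
$\Pi=\mathbf 1(tR\le\Lambda)$ and $\Pi'=\mathbf 1(tM\le\Lambda)$. By
interlacing, replacing $X$ with $\Pi X\Pi'$ lowers $\tau f(tXX^*)$ by an amount
between $0$ and $\Tr\,\Pi^\perp+\Tr\,\Pi'^\perp$. The same holds for $x$, which
is a limit in distribution of matrix models. The integral of this error against
$\dd t/t^2$ is $2/\Lambda$.

From now on $X$ and $x$ denote $\sqrt t\,\Pi X\Pi'$ and $\sqrt t\,\Pi x\Pi'$,
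and $\eta$ is their covariance. The blocks of $X$ are still independent. The
covariance of the Hermitian dilation of $X$ acts by
$\hat\eta(W_1\oplus W_2)=\eta(W_2)\oplus\eta^*(W_1)$. It satisfies the
hypothesis of Lemma~\ref{lem:stable}, and
\[
 \|\hat\eta(1)\|_2^2\le\kappa:=t^2\Tr(\Pi R^2)+t^2\Tr(\Pi'M^2),\qquad
 \int_0^\infty\kappa\,\frac{\dd t}{t^2}=2\Lambda .
\]

\emph{An approximate solution.} Let $D_1$ and $D_2$ be the block diagonal parts
of $T_1=(1+XX^*)^{-1}$ and $T_2=(1+X^*X)^{-1}$. By independence of the blocks,
$\eta(T_2)=\eta(D_2)$, and this matrix is block diagonal. Call its blocks
$\eta_c(T_2)$.

Let $X_c$ be the $c$th block row, and put $M_c=\E X_c^*X_c\le tb'_c\Pi'M$. The
Schur complement formula reads
\[
 (T_1)_{cc}=(1+X_cT^{(c)}X_c^*)^{-1},\qquad T^{(c)}=(1+X^*X-X_c^*X_c)^{-1}.
\]
Since $T^{(c)}$ is independent of $X_c$, \eqref{eq:variance} gives
\[
 \E\|X_cT^{(c)}X_c^*-\eta_c(T^{(c)})\|_2^2\le\Tr M_c^2 .
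\]
The difference $T^{(c)}-T_2$ is positive, and is bounded both by $1$ and by
$T^{(c)}X_c^*X_cT^{(c)}$. Therefore
\[
 \E\|\eta_c(T^{(c)}-T_2)\|_2^2\le\Lambda\,\E\,\Tr\, M_c(T^{(c)}-T_2)
 \le\Lambda\Tr M_c^2 .
\]
The map $W\mapsto(1+W)^{-1}$ is $1$-Lipschitz in $\|\cdot\|_2$ on positive
matrices. Sum over $c$ and repeat the argument for the columns. With
$D=D_1\oplus D_2$, we obtain
\[
 \E\|D-(1+\hat\eta(D))^{-1}\|_2^2\le4\Lambda\eps\kappa .
\]
Let $G=G_1\oplus G_2$ be the free resolvent of the truncated $x$.
Lemma~\ref{lem:stable} gives $\E\|D-G\|_2\le10\Lambda^2\sqrt{\eps\kappa}$.

\emph{Comparison.} Gaussian integration by parts gives
\[
 \tau f(XX^*)=\E\,\Tr\, X^*T_1X=\E\,\Tr\, T_1\eta(T_2)
 =\tfrac12\E\,\Tr\, D\hat\eta(D),
\]
while \eqref{eq:dyson} gives $\tau f(xx^*)=\frac12\Tr\, G\hat\eta(G)$. Since
$0\le D+G\le2$, their difference is at most
\[
 \tfrac12\E\big|\Tr\,(D-G)\hat\eta(D+G)\big|
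 \le\sqrt\kappa\;\E\|D-G\|_2\le10\Lambda^2\sqrt\eps\,\kappa .
\]
Integration over $t$ yields
$|S(\tilde R)-\Sf|\le2/\Lambda+20\Lambda^3\sqrt\eps$. Take $\Lambda=\eps^{-1/8}$.
\end{proof}

\subsection{The range of Page's correction}

We return to an empty second surface and show that both bounds in
\eqref{eq:sandwich} are sharp. Call the pair $(\rho,B)$ \emph{flat} if $B=1/N$,
$R=1/k$ and $\rho=P/\Tr P$ for a projector $P$. Then
$\Tr_{\mathsf I}P=\gamma1$ with $\gamma=\Tr P/k$. The two generalized entropies
are $\log k$ and $\log(N\gamma k)$, so the Page time is $N\gamma=1$. Define
\begin{equation}
 \delta=\min\{\log k,\log(N\gamma k)\}-S(\tilde R),\qquad
 q=\frac{\Tr\, P^{(1)}P^{(2)}P^{(1)}P^{(2)}}{\Tr\, P^{(1)}P^{(2)}}\in[0,1].
\end{equation}
The first is the correction to the island formula. The second is the weight of
the saddle $(13)(24)$ relative to $(12)(34)$. It is a weighted mean of the
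squared cosines of the angles between $P^{(1)}$ and $P^{(2)}$, so it measures
how far the radiation can share its correlations with two interiors at once.

Let $\mu_\lambda$ be the free Poisson (Marchenko--Pastur) law of rate $\lambda$
and jump size one. With $\log_+=\max\{\log,0\}$, put
\[
 \delta_{\rm free}=\tfrac12\min\{\lambda,\lambda^{-1}\},\qquad
 \delta_{\rm ind}=e^{-\lambda}\sum_{j\ge0}\frac{\lambda^j}{j!}\log(1+j)
 -\log_+\lambda .
\]
At $\lambda=1$ these are $1/2$ and $0.5734\ldots$

\begin{thm}\label{thm:flat}
Consider sequences of flat pairs with $N\to\infty$ and
$N\gamma\to\lambda\in(0,\infty)$. Let $\tilde\nu$ be the mean spectral
distribution of $N\gamma k\tilde R$.
\begin{enumerate}
\item[(a)] The possible limit points of $\delta$ are exactly the points of
 $[\delta_{\rm free},\delta_{\rm ind}]$.
\item[(b)] $\delta\to\delta_{\rm free}$ if and only if
 $\tilde\nu\to\mu_\lambda$, if and only if $q\to0$.
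\item[(c)] $\delta\to\delta_{\rm ind}$ if and only if $\tilde\nu$ tends to the
 classical Poisson law $\mathrm{Poi}_\lambda$, if and only if $q\to1$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\nu$ be the spectral distribution of $N\gamma k\Rp$ with respect to
$\tau/k$. By \eqref{eq:partitions}, its moments are
\begin{equation}\label{eq:w}
 \sum_{\pi\in\mathcal P_n}(N\gamma)^{|\pi|}w(\pi),\qquad
 w(\pi)=\frac{\Tr[P^{(\pi(1))}\cdots P^{(\pi(n))}]}{k\gamma^{|\pi|}} .
\end{equation}
Lemma~\ref{lem:cross} in Appendix~\ref{app:cross} shows that $|w|\le1$, and that
$w=1$ on non-crossing partitions. The planar law is thus $\mu_{N\gamma}$ for
every flat pair.

Both $\nu$ and $\tilde\nu$ have mean $N\gamma$ and variance $N\gamma$. By
Lemma~\ref{lem:lindeberg}, their integrals of $\log(1+uy)$ differ by at most
$(uN\gamma)^2/2N$. These integrals determine the Stieltjes transform, so $\nu$
and $\tilde\nu$ have the same weak limits along subsequences. Along a
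subsequence with limit $\nu_\infty$, the bounded second moments give
\[
 \delta\to\lambda^{-1}\int y\log y\,\dd\nu_\infty-\log_+\lambda .
\]
This equals $\delta_{\rm free}$ for $\nu_\infty=\mu_\lambda$~\cite{Page}, and
$\delta_{\rm ind}$ for $\nu_\infty=\mathrm{Poi}_\lambda$. In the limit,
\eqref{eq:order} says that for all $u>0$,
\[
 \int\log(1+uy)\,\dd\nu_\infty\le\int\log(1+uy)\,\dd\mu_\lambda,\qquad
 \int e^{-uy}\dd\nu_\infty\le\int e^{-uy}\dd\mathrm{Poi}_\lambda .
\]
By \eqref{eq:frullani}, the limit of $\delta$ lies in the stated interval. If it
is an endpoint, the corresponding inequality is an equality for every $u$. This
forces $\nu_\infty=\mu_\lambda$ or $\nu_\infty=\mathrm{Poi}_\lambda$, and proves
the first equivalence in both (b) and (c).

Every moment in \eqref{eq:w}] is bounded along the sequence, so weak convergence
of $\nu$ implies convergence of its moments. The fourth moment exceeds the
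planar one by $(N\gamma)^2q$. Hence convergence to $\mu_\lambda$ implies
$q\to0$, and convergence to $\mathrm{Poi}_\lambda$ implies $q\to1$. Conversely,
Lemma~\ref{lem:cross} shows that every crossing $w(\pi)$ tends to $0$ if
$q\to0$, and to $1$ if $q\to1$. Both limit laws are determined by their moments.
This proves (b) and (c).

It remains to attain every point of the interval. Let the radiation consist of
$p$ registers of dimension $pm$, and let
$\mathsf I=\mathbb C^p\otimes\mathbb C^{pm}$. Let $\Phi_j$ project onto a Bell
state between the second factor of $\mathsf I$ and the $j$th register. Take
\begin{equation}\label{eq:ports}
 P=\sum_{j=1}^p\ket j\bra j\otimes\Phi_j,\qquad N=\lceil\lambda m\rceil .
\end{equation}
This pair is flat, with $\gamma=1/m$. Equation \eqref{eq:model} becomes
$N\gamma k\tilde R=W_1+\dots+W_p$, where the $W_j$ are independent Wishart
matrices acting on different registers. They commute, so as $m\to\infty$,
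\[
 \tilde\nu\to\mu_{\lambda/p}*\dots*\mu_{\lambda/p}\qquad(p\text{ factors}),
\]
with $*$ the classical convolution. For $p=1$ this is $\mu_\lambda$. Every
moment of positive order of $\mu_{\lambda/p}$ is $\lambda/p+O(p^{-2})$, so as
$p\to\infty$ the convolution tends to $\mathrm{Poi}_\lambda$. A diagonal
sequence therefore attains $\delta_{\rm ind}$.

Tensoring $P$ with the identity on an extra radiation register changes neither
$\gamma$ nor $\tilde\nu$. A direct sum over radiation sectors with equal
$\gamma$ is flat, and it averages the laws $\tilde\nu$ in proportion to the
dimensions. Combining our two examples in this way gives every mixture of
$\mu_\lambda$ and $\mathrm{Poi}_\lambda$, and hence every point of the interval.
\end{proof}

The state \eqref{eq:ports} stores the Hawking quanta in a randomly chosen
register and fills the others with noise. The choice is recorded behind the
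horizon. Already for $p=2$ we have $q\to1/2$, so the planar entropy is wrong at
order one, although $S(\mathsf I)$, $S(\mathsf R)$, $S(\mathsf{IR})$ and
$S_{\rm BH}$ all diverge.

\subsection{Sanity checks}

\subsubsection{Pure bulk states}

If $\rho$ is pure, then $\mathsf E$ is trivial and
$\Rf=\sqrt R\,cBc^*\sqrt R$, with $c$ a matrix of free circular elements. After
rescaling, its law is the convolution $\nu_r\boxtimes\mu_{\nu_b}$
of~\cite{Wang}. For a maximally entangled state $q=k^{-2}$, and
Theorem~\ref{thm:flat}(b) returns Page's correction.

\subsubsection{Four replicas}

At $\lambda=1$, the fourth moment in \eqref{eq:w} tends to $14+\lim q$. This
interpolates between the Catalan number $14$ and the Bell number $15$. The first
four moments of $\mu_{1/2}$ are $\frac12,\frac34,\frac{11}8,\frac{45}{16}$. So
$\mu_{1/2}*\mu_{1/2}$ has fourth moment $\frac{29}2$, in agreement with
$q\to\frac12$ for two registers.

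\section{Takeaway: Freeness is extremal}

For an arbitrary bulk state, the wormhole amplitudes act as the cumulants of an
ordinary Poisson sum of interiors. The summands fail to commute only because
they share the radiation. For flat spectra, the sum has the free law exactly
when the radiation cannot share its correlations with two interiors, in the
sense that $q\to0$. In general, a large area for the second surface is enough to
give the free entropy, and no bulk state exceeds its free entropy by more than
the error $\Delta$.

Our results concern two competing surfaces, and we do not claim that the error
exponents are optimal. It would be interesting to find the counterpart of
\eqref{eq:poisson} for networks with crossing surfaces, and the largest value of
$\Sf-S(\tilde R)$ over non-flat spectra.

\appendix

\section{Bounds on crossing diagrams}\label{app:cross}

\begin{lem}\label{lem:cross}
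For a flat pair and $\pi\in\mathcal P_n$, we have $|w(\pi)|\le1$ and
$|w(\pi)-1|\le n^2\sqrt{1-q}$. If $\pi$ is non-crossing then $w(\pi)=1$, and
otherwise $|w(\pi)|\le2q^{1/4}$.
\end{lem}

\begin{proof}
Regard $\pi$ as a word whose letters are its blocks. The value $w$ is unchanged
by merging equal adjacent letters, or by deleting a letter that occurs only
once. These moves reduce a word to the empty word exactly when it is
non-crossing, in which case $w=1$.

Write $P=\sum_{ij}\ket i\bra j\otimes A_iA_j^*$, now normalized so that
\[
 \sum_iA_i^*A_i=1_{\mathsf E},\qquad\sum_iA_iA_i^*=\gamma1_{\mathsf R},\qquad
 \dim\mathsf E=\gamma k .
\]
In the trace defining $w$, each index occurs on one $A$ and on one $A^*$.
Following~\cite{Buchholz}, regard its left occurrence as a block row and its
right occurrence as a block column, each tensored with the identity on the other
open indices. The sum over indices becomes a product of operators. A pair in the
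order $A_i\cdots A_i^*$ contributes norm $\gamma$, and a pair in the order
$A_i^*\cdots A_i$ contributes norm $1$. Each block has exactly one pair of the
first kind. Hence $|w|\le1$.

Now take a nonempty word to which neither move applies. At the first position
where a letter $v$ repeats, the preceding letter $u$ is a first occurrence, so
$u$ occurs again later. At this junction we find a factor $A_i^*A_j$, where the
partner of $i$ is to the right and the partner of $j$ is to the left. In the
operator product this factor is
\[
 \Theta=\sum_{ij}\ket j\bra i\otimes A_i^*A_j .
\]
It has the same nonzero singular values as $P^{(1)}P^{(2)}$, so
$\Tr|\Theta|^4=q\gamma^2k$. Cut its singular values at $\theta>0$ to write
$\Theta=\Theta'+\Theta''$, with $\|\Theta'\|\le\theta$ and
$\|\Theta''\|_2^2\le q\gamma^2k/\theta^2$. By the norm bound above, $\Theta'$
contributes at most $\theta$ to $|w|$.

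For $\Theta''$, read the remaining factors cyclically, starting after $A_j$.
They form operators $F_{ij}$ on $\mathsf E$. The blocks $u$ and $v$ now contain
no pair of the first kind, and every other block contains one. The unmatched
factors $A_i$ and $A_j^*$, regarded as columns, have norms $1$ and
$\sqrt\gamma$. Therefore
\[
 \sum_{ij}\|F_{ij}\|_2^2\le\gamma^{2|\pi|-3}\dim\mathsf E=\gamma^{2|\pi|-2}k .
\]
By the Cauchy--Schwarz inequality, $\Theta''$ contributes at most
$\sqrt q/\theta$ to $|w|$. Taking $\theta=q^{1/4}$ gives $|w|\le2q^{1/4}$.

Finally, delete the letters that occur once in any given word, and exchange two
distinct adjacent letters. The difference of the two traces contains
$[P^{(1)},P^{(2)}]$, whose squared Hilbert--Schmidt norm is $2(1-q)\gamma^2k$.
The remaining factors form a family of operators on $\mathsf R$, with two
unmatched $A$'s and two unmatched $A^*$'s. Their squared norms again sum to at
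most $\gamma^{2|\pi|-2}k$. So one exchange changes $w$ by at most
$\sqrt{2(1-q)}$. Fewer than $n^2/2$ exchanges sort the word into a non-crossing
one.
\end{proof}

\section{The planar error is bounded}\label{app:gap}

We show that $S(\tilde R)\ge\Sf-1-\log2$ for all $\rho$ and $B$. Work in
eigenbases of $R$ and $M$, with eigenvalues $r_u$ and $m_v$. Let
$p_{uv}=\E|X_{uv}|^2$, which is a probability distribution, and put
\[
 y_{uv}=\max\{r_u,m_v\},\qquad s_0=-\sum_{uv}p_{uv}\log y_{uv}.
\]

Take $G_1=(1+tR/2)^{-1}$ and $G_2=(1+tM/2)^{-1}$. By \eqref{eq:variational} and
\eqref{eq:legendre},
\[
 L_{\Rf}(t)\le\ell(G_1)+\ell(G_2)+\sum_{uv}\frac{t\,p_{uv}}{1+ty_{uv}/2}.
\]
We have $\int_0^\infty[\log(1+u)-u/(1+u)]\,\dd u/u^2=1$. So in
\eqref{eq:entropy} each $\ell$ contributes $\frac12$, and the remaining terms
contribute $s_0+\log2-1$. Thus $\Sf\le s_0+\log2$.

Next let $f(u)=u-u^2/2$ for $u\le1$ and $f(u)=1/2$ for $u>1$. Compress $X$ by
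$\Pi=\mathbf 1(tR\le1)$ and $\Pi'=\mathbf 1(tM\le1)$. Interlacing, the bound
$f(u)\ge u-u^2/2$ and Wick's theorem give
\[
 \tau f(t\tilde R)\ge t\sum_{uv}p_{uv}\mathbf 1(ty_{uv}\le1)
 -\tfrac12t^2\big(\Tr\,\Pi R^2+\Tr\,\Pi'M^2\big).
\]
Since $\int_0^\infty[f(t)-t\mathbf 1(t\le1)]\,\dd t/t^2=0$, equation
\eqref{eq:entropy} yields $S(\tilde R)\ge s_0-1$, which proves the claim.

\end{document}
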